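# Space limits of likelihood-based change point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to locate a change in a stream is to select the split with the largest log-likelihood ratio. For binary streams, Tatti gave a fast $(1-\epsilon)$ approximation scheme, and asked whether its space can be reduced and whether it extends to other types of data. In this paper we determine how far such a scheme can go on streams of length $n$ over $d$ symbols. We show that $1/2$ is a sharp threshold. Ratio $1/2$ can be achieved in one pass with time per entry and space polynomial in $d$ and $\log n$. Any larger constant ratio needs $\sqrt n/\mathrm{polylog}\,n$ bits, already for $d=O(\log n)$. More precisely, we prove that the smallest summary of the past that preserves a $(1-\epsilon)$ guarantee has size $\min\{A,\sqrt n\}$, up to a factor polynomial in $d$, $1/\epsilon$ and $\log n$. Here $A$ is the largest number of unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $1-2\epsilon$. For ratio $3/4$, this is the kissing number.

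## 1 Introduction

Many data sources produce more entries than we can store. If the behaviour of such a source has changed, we would like to say when this happened without reading the data again. We must then decide what to remember before we know how the stream continues.

In this paper we score a change point with the log-likelihood ratio between a model with two segments and a model with one segment. Tatti [18] showed that for a binary stream of length $n$ the best score can be approximated within $1-\epsilon$ in $O(\epsilon^{-1}\log^2 n)$ time, while storing $O(n^{2/3})$ candidates. He left open whether the guarantee can be kept in less space, and whether the results carry over to other data, such as integers. We study both questions for streams over $d$ symbols, where each segment has its own categorical distribution.

Our main result is a lower bound together with a matching construction. Up to polynomial factors, the amount of information that must be kept about the past is the size of the largest spherical code with inner products at most $1-2\epsilon$, or $\sqrt n$ if that is smaller. Such codes are exponentially large in $d$ for every fixed $\epsilon<1/2$. Consequently, there is no approximation scheme whose space is polynomial in $d$, $1/\epsilon$ and $\log n$.

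We complement this with a one-pass algorithm whose space is $(2\epsilon)^{-d/2}$ times a polynomial. It achieves ratio $1/2$ efficiently for every $d$, so $1/2$ is the exact limit. For binary streams it has polylogarithmic space for every fixed $\epsilon$.

To prove the lower bound, we write each code vector into the stream as a short deviation from uniform frequencies. The continuation of the stream can then turn any chosen deviation into the only acceptable change point. To prove the upper bounds, we cut the stream into a few intervals. In each interval, the root of the score is close to a Euclidean distance between a point determined by the past and a point determined by the future. This leaves us with a farthest neighbour problem. A $\sqrt2$ threshold for that problem is due to Agarwal and Sharathkumar [2], and we show that beyond the threshold the problem is governed by spherical codes.

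We define the problem and state the results in Section 2, and prove the lower bound in Section 3. In Section 4 we reduce scores to distances, and in Sections 5–6 we use the reduction to select candidates. We discuss related work in Section 7 and conclude in Section 8.

## 2 Preliminaries and problem definition

Assume a sequence $S=s_1,\ldots,s_n$ over the symbols $1,\ldots,d$, where $d\ge2$. Let $P_t$ be the vector of symbol counts of the first $t$ entries. The maximal log-likelihood of a segment with counts $X$ is $\ell(X)=\sum_j X_j\log(X_j/\sum_i X_i)$. The *score* of a split $t\in\{0,\ldots,n\}$ is
$$q(t)=\ell(P_t)+\ell(P_n-P_t)-\ell(P_n),$$
and we write $\mathit{OPT}=\max_t q(t)$.

**Problem 1 (Change).** Given $S$ and $\epsilon$, find a split $t$ with $q(t)\ge(1-\epsilon)\mathit{OPT}$.

For $d=2$ this is the problem solved in [18]. Our algorithms know $d$, $\epsilon$ and an upper bound $n$ on the length, and must answer whenever the stream ends. When analysing a given stream, we also write $n$ for its length.

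**Definition 1.** A *summary* is a nonempty bit string, computed from a prefix of $S$, such that Change can be solved from the summary and the remaining entries, whatever they are. We allow shared randomness and an error probability of $1/3$. We write $M(n,d,\epsilon)$ for the smallest worst-case length of a summary.

The *space* of a one-pass algorithm is the number of bits it keeps between entries. These bits form a summary, so the space is at least $M(n,d,\epsilon)$.

**Definition 2.** We write $A(m,\epsilon)$ for the largest number of unit vectors in $\mathbb R^m$ with pairwise inner products at most $1-2\epsilon$.

Throughout, $0<\epsilon\le1/2$, and the constants in $O(\cdot)$ are absolute. We write $f\lesssim g$ if $f/g$ is bounded by a fixed polynomial in $d$, $1/\epsilon$ and $\log n$. We can now state our two main results.

**Proposition 1.** *We have*
$$\min\{A(d-1,\epsilon),\sqrt n\}\ \lesssim\ M(n,d,\epsilon)\ \lesssim\ \min\{A(d-1,\epsilon),\sqrt n\}.$$
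*The upper bound is attained by a deterministic list of splits and their counts.*

**Proposition 2.** *Change can be solved deterministically in one pass with space $\lesssim\min\{(2\epsilon)^{-d/2},\sqrt n\}$. For $\epsilon=1/2$, the time per entry is polynomial in $d$ and $\log n$. If $\epsilon=1/2-\gamma$, where $\gamma>0$ is below a small absolute constant, then space $\lesssim\gamma^{-O(\gamma^2d+\log(1/\gamma))}$ also suffices.*

The standard greedy construction of spherical codes [6] gives
$$A(d-1,\epsilon)\ge(4\epsilon(1-\epsilon))^{-(d-2)/2}.$$
For ratio $1/2+\gamma$, the right-hand side is at least $\exp(2\gamma^2(d-2))$. Hence, for fixed $\gamma$, an alphabet of $O(\log n)$ symbols already forces $\sqrt n/\mathrm{polylog}\,n$ bits.

All our proofs use the following form of the score. Fix $0<t<n$, and let
$$X=P_t,\quad Y=P_n-P_t,\quad p=\frac Xt,\quad r=\frac Y{n-t},\quad g=\frac{P_n}n,\quad h=\frac{t(n-t)}n .$$
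Let $D=X-tg=h(p-r)$. Symbols that do not occur in $S$ contribute nothing, and we set their coordinates to zero in what follows.

**Proposition 3.** *We have $q(t)=\sum_j w_j^2D_j^2$, where $w_j\ge0$ is given by*
$$w_j^2=\int_0^1\left(\frac{1-u}{(1-u)tg_j+uX_j}+\frac{1-u}{(1-u)(n-t)g_j+uY_j}\right)du. \tag{1}$$
*The weights satisfy*
$$\frac1{2h\max(p_j,r_j)}\le w_j^2\le\frac1{2h\min(p_j,r_j)}. \tag{2}$$
*Moreover, $\mathit{OPT}\ge1/10$ unless $S$ is constant.*

*Proof.* Let $\varphi(x,y)=x\log(x/y)-x+y\ge0$. Then
$$q(t)=\sum_j\big(\varphi(X_j,tg_j)+\varphi(Y_j,(n-t)g_j)\big).$$
Taylor's formula gives $\varphi(x,y)=(x-y)^2\int_0^1\frac{1-u}{(1-u)y+ux}\,du$, which proves Eq. 1. Eq. 2 follows since $g_j$ lies between $p_j$ and $r_j$, and $1/t+1/(n-t)=1/h$.

If $S$ is not constant, select $j$ with $0<g_j\le1/2$, and let $t+1$ be its first occurrence. If $tg_j\ge1/10$, then $q(t)\ge\varphi(0,tg_j)\ge1/10$. Otherwise $(t+1)g_j<0.6$, so $t+1<n$ and $q(t+1)\ge\varphi(1,0.6)>1/10$. ∎

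## 3 Hiding a spherical code in a stream

Our reductions change $\epsilon$ slightly, so we first show that this has little effect on $A$. The proof is the classical slicing argument for codes, see [9, 16].

**Proposition 4.** $A(m,\epsilon)\le O\big(\sqrt{m/\epsilon}\big)\,A\big(m,(1+\tfrac1{4m})\epsilon\big)$.

*Proof.* For $m=1$ both codes have size 2, so assume $m\ge2$. Take an optimal code $\{u_i\}$ and a uniformly random unit vector $\zeta$. Write $u_i=\zeta\sin\alpha_i+u_i'\cos\alpha_i$, where $u_i'\perp\zeta$ is a unit vector and, almost surely, $|\alpha_i|<\pi/2$.

The second moment of $u_i\cdot\zeta$ is $1/m$, and the fourth is at most $3/m^2$. By the Paley–Zygmund inequality, $\sin^2\alpha_i\ge1/(2m)$ with probability at least $1/12$. Fix $\zeta$ for which this holds for at least $1/12$ of the code. Group these vectors by $\alpha_i$ into $O(\sqrt{m/\epsilon})$ intervals of length $\sqrt{\epsilon/m}$. For two vectors in the same group,
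$$1-u_i'\cdot u_j'=\frac{\cos(\alpha_i-\alpha_j)-u_i\cdot u_j}{\cos\alpha_i\cos\alpha_j}\ge\frac{2\epsilon-\epsilon/(2m)}{1-1/(2m)}\ge2\epsilon\Big(1+\frac1{4m}\Big).$$
This bounds the size of each group. ∎

Next we prove the lower bound. We use the Index problem, where Alice has bits $b_1,\ldots,b_N$, Bob has an index $k$, and Bob must output $b_k$ after one message from Alice. Succeeding with probability $2/3$ requires $\Omega(N)$ bits, even with shared randomness [12].

**Proposition 5.** *There is an absolute constant $c>0$ such that, for $0<\delta\le1/4$,*
$$M(n,d,\epsilon)=\Omega\Big(\min\big\{A(d-1,\epsilon+\delta),\ \lfloor c\,\delta^2d^{-3/2}\sqrt n\rfloor\big\}\Big).$$

*Proof.* Let $N$ be the minimum in the statement, and assume $N\ge1$. Let $K$ be a sufficiently large constant multiple of $1/\delta$, and set
$$T=\lfloor n/(2d)\rfloor,\qquad R=dK\sqrt T.$$
For small enough $c$ we have $N\le\sqrt T/(8dK^2)$, that is, $8NR\le T/K$. Let $H\subset\mathbb R^d$ be the hyperplane of vectors whose coordinates sum to zero. Select unit vectors $v_1,\ldots,v_N\in H$ with pairwise inner products at most $1-2(\epsilon+\delta)$.

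*The stream.* We define a path $\psi:[0,2T]\to H$. Divide $[T-8NR,T]$ into $2N$ slots of length $4R$. During slot $2i-1+b_i$, the path moves at speed $1/2$ from $0$ to $Rv_i$ and back. We call this the $i$th *excursion*. Elsewhere in $[0,T]$ we set $\psi=0$. For $\theta\in[T,2T]$ we set
$$\psi(\theta)=-2Rv_k(\theta-T)/T.$$

Each function $\theta+\psi_j(\theta)$ grows at a rate between $1/2$ and $3/2$. We emit symbol $j$ whenever this function reaches a positive integer, breaking ties in a fixed order. The $dT$ entries emitted up to time $T$ depend only on Alice's bits, and the remaining entries depend only on $k$. The total length $n'$ satisfies $2dT-d<n'\le2dT\le n$.

Fix a split $0<t<n'$. Let $\theta$ be the time at which $s_t$ is emitted, and let $\nu=\min(\theta,2T-\theta)$. The $j$th coordinate of $P_t$ is within 1 of $\theta+\psi_j(\theta)$. In particular, $|t/d-\theta|\le1$.

*Scores near the ends.* Assume $\nu<K$. The shorter segment has at most $d(K+1)$ entries, and every symbol has frequency at least $1/(2d)$ in the longer segment. We bound $\ell(P_{n'})$ from below by using these frequencies as the parameters. This gives
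$$q(t)\le d(K+1)\log(2d)\le(dK)^2.$$

*The remaining scores.* Assume $\nu\ge K$. Since $R\le T/K$, every symbol occurs $(1+O(1/K))\,\theta$ times before the split and $(1+O(1/K))(2T-\theta)$ times after it. Proposition 3 gives
$$q(t)=(1+O(1/K))\,\frac{T\,\|D\|^2}{\theta(2T-\theta)}.$$
The vector $D=P_t-(t/n')P_{n'}$ lies in $H$, and $t/n'=\theta/(2T)+O(1/T)$. Projecting both count vectors onto $H$ shows that, up to a vector of norm $O(\sqrt d)$, the vector $D$ equals
$$\psi(\theta)+\frac\theta TRv_k=R\Big(\lambda v_i+\frac\nu Tv_k\Big).$$
Here $\psi(\theta)=\lambda Rv_i$ during the $i$th excursion, and $\lambda=0$ outside the excursions. We have $\theta(2T-\theta)\ge\nu T$, and $\theta=(1-O(1/K))T$ during an excursion. Together with the previous case, this leads to
$$\frac{\sqrt{q(t)}}{dK}\ \begin{cases}=\|\lambda v_i+v_k\|+O(1/K)&\text{in the $i$th excursion,}\\ \le1+O(1/K)&\text{outside the excursions.}\end{cases}\tag{3}$$

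*Decoding.* Some entry is emitted within time 2 of the peak of the $k$th excursion, so $\sqrt{\mathit{OPT}}/(dK)\ge2-O(1/K)$. Thus, for any solution of Change, the left-hand side of Eq. 3 is at least $2\sqrt{1-\epsilon}-O(1/K)$. On the other hand, for $i\ne k$ and $0\le\lambda\le1$, convexity gives
$$\|\lambda v_i+v_k\|\le\max\{1,\|v_i+v_k\|\}\le2\sqrt{1-\epsilon-\delta}\le2\sqrt{1-\epsilon}-\delta .$$
By the choice of $K$, every solution lies in the $k$th excursion. It also satisfies $1+\lambda\ge\sqrt2-O(1/K)$, so $\lambda\ge1/3$. Hence $\theta$ is at least $2R/3>1$ away from both ends of its slot, and $t/d$ lies in slot $2k-1+b_k$.

Alice can now send a summary of her prefix. Bob appends his entries, solves Change, and reads $b_k$ from $t/d$. ∎

Setting $\delta=\epsilon/(20d)$ and applying Proposition 4 proves the lower bound in Proposition 1.

The same bound holds if we only wish to estimate $\mathit{OPT}$ within a factor of $1-\epsilon$: Alice omits the $i$th excursion when $b_i=0$. Note also that $\mathit{OPT}$ is about $4d^2K^2$. By increasing $K$, we can make it exceed a BIC penalty of order $d\log n$ while losing only a logarithmic factor in $N$.

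## 4 Reducing scores to distances

The construction above has nearly uniform frequencies, so all the weights $w_j$ are nearly equal. In general the weights depend on entries that we have not seen yet, and it is conceivable that this makes the problem much harder. In this section we show that it does not.

**Definition 3.** Assume $0<\eta\le1/2$. An interval $[a,b]$ with $a<b$ is *narrow* if, in every coordinate,
$$P_b-P_a\le\eta\min(P_a,\,P_n-P_b).$$

Summing over the coordinates gives $b-a\le\eta\min(a,n-b)$. A narrow interval stays narrow when new entries arrive.

We maintain a *grid* $0=a_0<\cdots<a_k=n$, with the counts of its points, in the manner of a smooth histogram [5]. When an entry arrives, we append its index. Then, as long as some $[a_{i-1},a_{i+1}]$ is narrow, we delete $a_i$.

**Proposition 6.** *Every interval between consecutive grid points is narrow or has length 1. The grid has $O(d\eta^{-1}\log n)$ points.*

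*Proof.* Both operations preserve the first claim. No interval $[a_{2i},a_{2i+2}]$ is narrow. Hence, across each of them, some coordinate of $P_t$ or of $P_n-P_t$ changes by a factor larger than $1+\eta$. These are $2d$ monotone integer sequences in $[0,n]$, and each can change in this way at most $1+\log_{1+\eta}n$ times. ∎

Next we map the splits to points, using only the past.

**Definition 4.** Assume $a\ge1$, and let $p=P_a/a$. A *top set* of $a$ is a set of the form $J=\{j\mid p_j>\beta\}$, where $\beta\ge0$. Given $a$ and $J$, we define for every $t\ge a$ a point $x_t\in\mathbb R^d$ by
$$x_{t,j}=\frac{(P_t-P_a)_j-(t-a)p_j}{\sqrt{p_j}}\quad\text{for }j\in J,\qquad x_{t,j}=0\quad\text{for }j\notin J.$$

An index $a$ has at most $d+1$ top sets. For each of them, the points lie in a subspace of dimension $d-1$: either some coordinate is always zero, or all the points are orthogonal to $(\sqrt{p_j})_j$.

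**Proposition 7.** *Assume that $S$ is not constant and that $[a,b]$ is narrow. There are a top set $J$ of $a$, a number $c>0$ and a point $y\in\mathbb R^d$ such that, for every $t\in[a,b]$,*
$$\Big|\sqrt{q(t)}-c\|x_t-y\|\Big|\le9\eta\sqrt{d\cdot\mathit{OPT}}. \tag{4}$$
*In addition,*
$$\Big|\sqrt{q(t)}-\sqrt{q(a)}\Big|\le7\eta\sqrt{n\cdot\mathit{OPT}}. \tag{5}$$

*Proof.* Let $p,r,h,w,D$ be the quantities of Proposition 3 at the split $a$. Write $z=P_t-P_a$ and $\Delta=t-a$, and define
$$f_j=w_jD_j,\qquad e_j=w_j(z_j-\Delta g_j).$$
Then $\|f\|^2=q(a)\le\mathit{OPT}$. When the split moves from $a$ to $t$, the vector $D$ changes by $z-\Delta g$, and each denominator in Eq. 1 changes by a factor of at most $1+\eta$. Consequently,
$$\Big|\sqrt{q(t)}-\|f+e\|\Big|\le\eta\sqrt{\mathit{OPT}}. \tag{6}$$

Fix a symbol $j$ that occurs in $S$. Let $\mu=\max(p_j,r_j)$ and $\lambda=\min(p_j,r_j)$, so that $|f_j|=w_jh(\mu-\lambda)$. Since $\min(a,n-a)\le2h$, narrowness gives $\Delta\le2\eta h$ and
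$$0\le z_j,\ \Delta g_j,\ \Delta p_j\le2\eta h\mu. \tag{7}$$
If $\mu\ge2\lambda$, then $\mu\le2(\mu-\lambda)$, and so $|e_j|\le4\eta|f_j|$. If $\mu<2\lambda$, then Eq. 2 gives $w_j^2\le1/(h\mu)$, and so $e_j^2\le4\eta^2h\mu\le8\eta^2hp_j$. In both cases,
$$e_j^2\le\eta^2\max(16f_j^2,\ 8hp_j). \tag{8}$$

We sum over $j$, using $h\le n/4$ and $\mathit{OPT}\ge1/10$, to obtain
$$\|e\|^2\le\eta^2(16\,\mathit{OPT}+2n)\le36\eta^2n\,\mathit{OPT}.$$
Together with Eq. 6, this proves Eq. 5.

To prove Eq. 4, set
$$J=\{j\mid hp_j>8\,\mathit{OPT}\},\qquad c=(2h)^{-1/2},\qquad y=-f/c.$$
If $j\notin J$, then Eq. 8 gives $|e_j-cx_{t,j}|=|e_j|\le8\eta\sqrt{\mathit{OPT}}$.

Assume $j\in J$. Then $\mu<2\lambda$, as otherwise Eq. 2 would give $f_j^2\ge h\mu/8>\mathit{OPT}$. Let $v=(2hp_j)^{-1/2}$. Both $v^2$ and $w_j^2$ lie in the range given in Eq. 2, so
$$|1-v/w_j|\le\sqrt{\mu/\lambda}-1\le\frac{\mu-\lambda}{2\lambda}\le\frac{\mu-\lambda}\mu .$$
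We can write
$$e_j-cx_{t,j}=w_j\Delta(p_j-g_j)+(w_j-v)(z_j-\Delta p_j).$$
The first term is at most $2\eta|f_j|$ in absolute value, since $|p_j-g_j|\le\mu-\lambda$. The same bound holds for the second term by Eq. 7.

Thus $\|e-cx_t\|\le8\eta\sqrt{d\cdot\mathit{OPT}}$. Since $f+cx_t=c(x_t-y)$, Eq. 6 completes the proof. ∎

Eq. 5 already gives the $\sqrt n$ bounds in Propositions 1 and 2. If $\eta=\epsilon/(14\sqrt n)$, then some grid point has a score of at least $(1-\epsilon/2)^2\mathit{OPT}$, and the grid has $O(d\epsilon^{-1}\sqrt n\log n)$ points. To go below $\sqrt n$, we use a coarse grid and add candidates inside its intervals.

**Definition 5.** Assume a finite set $V\subset\mathbb R^m$. A subset $Z\subseteq V$ is an *$\epsilon$-coreset* if, for every $y\in\mathbb R^m$,
$$\max_{x\in Z}\|x-y\|^2\ge(1-\epsilon)\max_{x\in V}\|x-y\|^2.$$

The inequality then also holds for $y$ in a larger space, since the component of $y$ orthogonal to $\mathbb R^m$ adds the same amount to every squared distance.

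**Proposition 8.** *Assume $0<\delta<\epsilon$ and $\eta\le\delta/(36\sqrt d)$. Assume that an optimal split lies in a narrow interval $[a,b]$. Assume that a set $C$ contains, for every top set of $a$, the indices of an $(\epsilon-\delta)$-coreset of $\{x_a,\ldots,x_b\}$. Then $C$ contains a solution of Change.*

*Proof.* If $S$ is constant, every split is a solution. Otherwise take $J$ and $y$ from Proposition 7, and let $x_t$ be the coreset point farthest from $y$. Applying Eq. 4 to the optimal split and to $t$ gives
$$\sqrt{q(t)/\mathit{OPT}}\ge\sqrt{1-\epsilon+\delta}\,\Big(1-\frac\delta4\Big)-\frac\delta4\ge\sqrt{1-\epsilon+\delta}-\frac\delta2\ge\sqrt{1-\epsilon}.\qquad∎$$

## 5 Selecting candidates for a summary

We now show that no point set needs a much larger coreset than a spherical code does. The reason is that if two queries cannot use each other's answers, then the directions from the queries to their answers are far apart.

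**Proposition 9.** *Assume $0<\delta<\epsilon$. Every set $V\subset\mathbb R^m$ with at most $n$ points has an $\epsilon$-coreset of size*
$$O\big(A(m,\epsilon-\delta)\ m\,\delta^{-1}\log(1/\epsilon)\log n\big).$$

*Proof.* For a query $y\in\mathbb R^m$, let $x(y)$ be a farthest point of $V$, and let $F(y)$ be its distance from $y$. Call $x\in V$ *good* for $y$ if $\|x-y\|^2\ge(1-\epsilon)F(y)^2$. We need to select a good point for every query.

Let $L$ be the diameter of $V$. We always have $F(y)\ge L/2$, and if $F(y)\ge2L/\epsilon$, then every point is good. Among the other queries, keep one for each distinct set of good points. Such a set is the part of $V$ outside an open ball. Balls have VC-dimension $m+1$, so by Sauer's lemma we keep at most $(n+1)^{m+1}$ queries. Divide them into $O(\delta^{-1}\log(1/\epsilon))$ classes, so that $F$ varies by a factor of at most $1+\delta$ within a class.

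We say that $y$ *serves* $y'$ if $x(y)$ is good for $y'$. Assume that $y$ and $y'$ are in the same class and that neither serves the other. Write $u=x(y)-y$ and $u'=x(y')-y'$. Since $u+u'=(x(y)-y')+(x(y')-y)$, we have
$$\tfrac12\|u+u'\|^2\le\|x(y)-y'\|^2+\|x(y')-y\|^2<(1-\epsilon)\big(\|u\|^2+\|u'\|^2\big).$$
Expanding the left-hand side leads to
$$\frac{u\cdot u'}{\|u\|\|u'\|}<(1-2\epsilon)\frac{\|u\|^2+\|u'\|^2}{2\|u\|\|u'\|}\le(1-2\epsilon)(1+\delta)\le1-2(\epsilon-\delta).$$
Hence a subset of a class in which no query serves another has at most $A=A(m,\epsilon-\delta)$ members.

By Turán's theorem, any $k$ queries of a class contain at least $k(k/A-1)/2$ pairs in which one query serves the other. Every query serves itself, so some query $y$ serves at least $k/(2A)$ of the $k$ queries. We select $x(y)$, remove the served queries, and repeat. The class is empty after $O(Am\log n)$ rounds. ∎

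*Proof of Proposition 1.* It remains to show that $M\lesssim A(d-1,\epsilon)$. Set $\delta=\epsilon/(20d)$ and $\eta=\delta/(36d)$, and construct the grid of the prefix. For each narrow grid interval and each top set of its left end, construct an $(\epsilon-\delta)$-coreset in dimension $d-1$. The summary lists the grid points and the indices of the coresets, each with its counts.

By Propositions 6, 9 and 4, the length of the summary is $\lesssim A(d-1,\epsilon-2\delta)\lesssim A(d-1,\epsilon)$.

Given the remaining entries, we can compute the score of every listed split and of every split after the prefix. Any other split lies inside a grid interval, and this interval is still narrow. Proposition 8 shows that the best computed split is a solution. ∎

## 6 Selecting candidates in one pass

The previous construction needs all the points of an interval at once. In one pass we use a greedy rule instead: we keep a new point if some query needs it. The resulting algorithm, which we call Track, is given in Algorithm 1. As before, $\delta=\epsilon/(20d)$ and $\eta=\delta/(36d)$.

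> **Algorithm 1:** Track, processing of the entry $s_t$. Every stored index is stored with its counts.
>
> 1. Update the grid, and discard the lists of the deleted grid points.
> 2. For each grid point $0<a<t$ and each top set $J$ of $a$, append $t$ to the list $C(a,J)$ if there is $y\in\mathbb R^d$ such that
> $$\|x_i-y\|^2<(1-\epsilon+\delta)\|x_t-y\|^2\quad\text{for every }i\in C(a,J).$$
> 3. For each top set $J$ of $t$, set $C(t,J)\leftarrow\{t\}$.
> 4. Report the grid point or listed index with the best score.

If a point is rejected, then for every query some earlier listed point is nearly as far. Nothing is removed from a list, so for every $b$ the listed indices in $[a,b]$ form an $(\epsilon-\delta)$-coreset of $\{x_a,\ldots,x_b\}$. Propositions 6 and 8 now show that Track solves Change.

To bound the length of a list, we use ladders [1, 4].

**Definition 6.** An *$\epsilon$-ladder* is a sequence of pairs of points $(x_1,y_1),\ldots,(x_N,y_N)$ such that $\|x_j-y_j\|=1$ for every $j$, and $\|x_i-y_j\|^2\le1-\epsilon$ for every $i<j$.

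Our starting point is the growth of minimum enclosing balls, an argument used in [2, 3].

**Proposition 10.** *Assume $N$ pairs with $\|x_i-y_j\|^2\le\rho\le1$ for every $i<j$. For $2\le j\le N$, let $c_j$ and $R_j$ be the centre and the radius of the smallest ball containing $x_1,\ldots,x_{j-1}$. Then $R_j\le1$, and $\|c_j-c_l\|^2\le R_l^2-R_j^2$ for $j<l$.*

*For $2\le j<N$, let $\kappa_j=(R_{j+1}^2-R_j^2)^{1/2}$ and $o_j=(x_j+y_j)/2$. Then $\sum_j\kappa_j^2\le1$, and*
$$2\|o_j-c_j\|^2+\tfrac12\|x_j-y_j\|^2\le\rho+4\kappa_j. \tag{9}$$

*Proof.* The centre $c_j$ is a convex combination of those $x_i$, $i<j$, that lie on the boundary of the ball. Averaging with the same weights shows that, for every $y$,
$$\max_{i<j}\|x_i-y\|^2\ge R_j^2+\|y-c_j\|^2 .$$
Setting $y=y_j$ gives $\|y_j-c_j\|^2\le\rho-R_j^2$. Hence $R_j\le1$ and $\sum_j\kappa_j^2\le1$. Setting $y=c_l$ gives the bound on $\|c_j-c_l\|$. Consequently,
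$$\|x_j-c_j\|^2\le(R_{j+1}+\kappa_j)^2\le R_j^2+4\kappa_j.$$
The left-hand side of Eq. 9 is equal to $\|x_j-c_j\|^2+\|y_j-c_j\|^2$, which proves the claim. ∎

Eq. 9 bounds the length of a ladder when $\epsilon>1/2$. We reach that case by projecting out a random direction.

**Proposition 11.** *An $\epsilon$-ladder in $\mathbb R^d$ has length $O\big(d^5\epsilon^{-4}(2\epsilon)^{-d/2}\big)$.*

*Proof.* Define $\alpha>0$ by $1-\alpha^2=2\epsilon(1-1/d)$. Take a uniformly random unit vector $\zeta$, and keep the pairs with $(x_j-y_j)\cdot\zeta\ge\alpha$. A spherical cap has at least the area of its base, so a pair is kept with probability
$$\Omega\big(d^{-1/2}(1-\alpha^2)^{(d-1)/2}\big)=\Omega\big(d^{-1/2}(2\epsilon)^{d/2}\big).$$
It is therefore enough to show that we always keep $O(d^4\epsilon^{-4})$ pairs.

All the points are within distance 2 of $y_N$. Let $\omega=\epsilon/(12d)$. Divide the kept pairs into $O(\omega^{-2})$ groups, so that both $x_j\cdot\zeta$ and $y_j\cdot\zeta$ vary by at most $\omega$ within a group.

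Fix a group, and let $\alpha_0\ge\alpha$ be the value of $(x_j-y_j)\cdot\zeta$ for one of its members. For any members $i\le j$, the number $((x_i-y_j)\cdot\zeta)^2$ is within $4\omega$ of $\alpha_0^2$. After projecting the points onto $\zeta^\perp$, we have
$$\|x_j-y_j\|^2\ge1-\alpha_0^2-4\omega,\qquad\|x_i-y_j\|^2\le\rho:=1-\epsilon-\alpha_0^2+4\omega\quad(i<j).$$
We apply Eq. 9 to the projected group, and obtain
$$4\kappa_j\ge\epsilon-\frac{1-\alpha_0^2}2-6\omega\ge\frac\epsilon{2d}.$$
Since $\sum_j\kappa_j^2\le1$, the group has $O(d^2\epsilon^{-2})$ members. ∎

Close to the threshold we have a better bound, which we prove in the Appendix.

**Proposition 12.** *Assume that $\gamma>0$ is below a small absolute constant. A $(1/2-\gamma)$-ladder in $\mathbb R^d$ has length at most $\gamma^{-O(\gamma^2d+\log(1/\gamma))}$.*

*Proof of Proposition 2.* We proved the $\sqrt n$ bound in Section 4. Track has $\lesssim1$ lists, so it is enough to bound the length of a single list $C(a,J)$.

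The first point of the list is $x_a=0$. Every later listed point $x_t$ has a witness $y_t$ from Step 2. The condition for $i=a$ implies that $x_t\ne0$ and
$$\|x_t\|/2\le\|x_t-y_t\|\le2\|x_t\|/(\epsilon-\delta).$$
By Definition 4, a nonzero $x_t$ has norm between $1/n$ and $2n^{3/2}$. We can thus divide these points into $O(\delta^{-1}\log(n/\epsilon))$ classes, so that $\|x_t-y_t\|$ varies by a factor of at most $1+\delta/8$ within a class.

Scale a class so that these distances lie in $[1,1+\delta/8]$, and move each $y_t$ towards $x_t$ until their distance is 1. For members $i<t$, we now have
$$\|x_i-y_t\|^2\le\big(\sqrt{1-\epsilon+\delta}+\delta/4\big)^2\le1-\epsilon+2\delta,$$
so the class is an $(\epsilon-2\delta)$-ladder.

Since $(1-2\delta/\epsilon)^{-d/2}=O(1)$, Proposition 11 gives the bound $(2\epsilon)^{-d/2}$. Next, let $\epsilon=1/2-\gamma$. If $\gamma<1/d$, then $(2\epsilon)^{-d/2}=O(1)$. Otherwise $2\delta\le\gamma$, and we apply Proposition 12 with $2\gamma$.

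Finally, consider the running time for $\epsilon=1/2$. For a probability vector $\pi$ on the list, the function
$$\sum_i\pi_i\|x_i-y\|^2-(1-\epsilon+\delta)\|x_t-y\|^2$$
is linear in $\pi$ and convex in $y$. We apply the minimax theorem and minimize over $y$. This shows that $t$ is rejected if and only if some $\pi$ satisfies
$$\Big\|\sum_i\pi_i(x_i-x_t)\Big\|^2\le(\epsilon-\delta)\sum_i\pi_i\|x_i-x_t\|^2 .$$
The inner products of the points are rational, so this is a convex quadratic program of size polynomial in $d$ and $\log n$. It can be solved exactly in polynomial time [11]. Step 4 evaluates $O(d)$ logarithms for each stored index. ∎

## 7 Related work

The closest work is by Tatti [18], whose objective and guarantee we use. Romano et al. [15] and Ward et al. [19] compute the exact likelihood ratio for one-parameter models by pruning candidates. Pishchagina et al. [14] extend this approach to several parameters using convex hulls. These methods have polylogarithmic expected cost on random data of fixed dimension. Moen [13] tests a geometric grid of splits and proves bounds on the detection delay. In contrast, we require a multiplicative guarantee for the score on every stream. Ta and Vu [17] prove space bounds for decision tree splits, where the error is additive and the entries do not arrive in the order of the split variable.

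For farthest neighbours in Euclidean streams, Agarwal and Sharathkumar [2] gave an algorithm with a ratio arbitrarily close to $\sqrt2$. They also proved an $\Omega(\min\{n,\exp(d^{1/3})\})$ space bound for approximating the diameter below this ratio. Halldórsson et al. [8] improved the algorithm, and Hajiaghayi and Monemizadeh [7] give the lower bound in logarithmic dimension. The idea of querying a hidden vector from its antipode comes from [2]. These results do not apply directly to Change, where the points form a path with unit steps and the metric depends on the future.

Euclidean farthest neighbour coresets were known to have size $\epsilon^{-\Theta(d)}$ for small $\epsilon$; see Kluk et al. [10]. They also bound coresets in other metrics through comatchings, which correspond to our sets of queries that do not serve each other. To our knowledge, the match with spherical codes at the same angle (Propositions 4 and 9) is new, as are the ladder bounds in Propositions 11 and 12. Ladders were introduced for clustering by Abbasi et al. [1] and studied further by Bourneuf and Pilipczuk [4].

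## 8 Conclusions

We have shown that the $(1-\epsilon)$ guarantee for binary streams extends to $d$ symbols in space polynomial in $d$ and $\log n$ up to ratio $1/2$, and to no larger constant ratio. Beyond that ratio, the size of an optimal summary is the size of an optimal spherical code, until it reaches $\sqrt n$. Finding its growth rate in $d$ is therefore equivalent to the classical packing problem on the sphere [6, 9].

Our characterization is tight for summaries, but a gap remains for one-pass algorithms. For long streams, their exponent per symbol lies between $\frac12\log\frac1{4\epsilon(1-\epsilon)}$ and $\frac12\log\frac1{2\epsilon}$. For ratio $1/2+\gamma$, it lies between $2\gamma^2$ and $O(\gamma^2\log(1/\gamma))$. The gap would close if ladders were never much longer than spherical codes, and we leave this as an open question. We have not tried to optimize the polynomial factors.

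The lower bound concerns locating the best split and estimating its score. Our hard streams also have large scores during the excursions, so the bound does not apply to a detector that discards its data at the first alarm.

## A Proof of Proposition 12

We need Sidelnikov's inequality [16]. It states that if $u$ and $u'$ are independent, identically distributed unit vectors in $\mathbb R^d$, and $k$ is even, then
$$\mathbb E\,(u\cdot u')^k\ \ge\ \frac{1\cdot3\cdots(k-1)}{d(d+2)\cdots(d+k-2)}\ \ge\ \Big(\frac k{6(d+k)}\Big)^{k/2}. \tag{10}$$

*Proof.* Write $u_j=x_j-y_j$, and apply Proposition 10 with $\rho=1/2+\gamma$. All but $O(\gamma^{-2})$ indices have $\kappa_j\le\gamma$. For these indices, Eq. 9 gives $\|o_j-c_j\|\le2\sqrt\gamma$.

Group these indices so that $R_j^2$ varies by at most $\gamma$ within a group. The centres in a group are within $\sqrt\gamma$ of each other. After translating one of them to the origin, we have $\|o_j\|\le3\sqrt\gamma$ throughout the group. Divide each group further so that $o_j\cdot u_j$ varies by at most $\gamma$. This gives $O(\gamma^{-2})$ groups in total, so it is enough to bound the size of one group.

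Assume that $i<j$ are in the same group. Since $x_i-y_j=(o_i-o_j)+(u_i+u_j)/2$, we have
$$\tfrac12+\gamma\ge\tfrac12(1+u_i\cdot u_j)+(o_i-o_j)\cdot(u_i+u_j).$$
This implies the symmetric inequality
$$u_i\cdot u_j\le4\gamma+2|o_i\cdot u_j|+2|o_j\cdot u_i|\qquad(i\ne j). \tag{11}$$

Let $k\ge\log(2/\gamma)$ be even, and assume that the group has at least $\gamma^{-k}$ members. Select $i$ and $j$ independently and uniformly from the group. Let $\xi=u_i\cdot u_j$ and $\sigma=(\mathbb E\,\xi^k)^{1/k}$.

Every moment $\mathbb E\,\xi^l=\|\mathbb E\,u_i^{\otimes l}\|^2$ is nonnegative. Since $k+1$ is odd, the binomial theorem gives
$$\gamma\sigma^k\le\mathbb E\,(\xi+\gamma)^{k+1}\le2\,\mathbb E\max(\xi+\gamma,0)^k. \tag{12}$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,(o_i\cdot u_j)^k=\big\langle\mathbb E\,o_i^{\otimes k},\ \mathbb E\,u_j^{\otimes k}\big\rangle\le(3\sqrt\gamma)^k\sigma^{k/2}.$$
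Eq. 11 shows that
$$\max(\xi+\gamma,0)\le[i=j]+5\gamma+2|o_i\cdot u_j|+2|o_j\cdot u_i|,$$
and the probability of $i=j$ is at most $\gamma^k$. We take $k$th roots in Eq. 12 and apply Minkowski's inequality to obtain
$$\sigma/3\le(\gamma/2)^{1/k}\sigma\le6\gamma+12\sqrt{\gamma\sigma}.$$

Thus $\sigma=O(\gamma)$, and Eq. 10 gives $k/(d+k)\le B\gamma^2$ for an absolute constant $B$. For small $\gamma$, this implies $k\le2B\gamma^2d$.

Consequently, if $k$ is the smallest even integer larger than $2B\gamma^2d+\log(2/\gamma)$, then every group has fewer than $\gamma^{-k}$ members. The ladder has length $O(\gamma^{-k-2})$, as claimed. ∎
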